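\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Ot}{\widetilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ty}{\tilde y}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Optimal Accuracy of the One-Dimensional Elastic Net Feature Map for H\"older Stimulus Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The magnification law of Claussen and Schuster suggests that a soft Elastic Net reproduces the stimulus density almost perfectly. We determine how well $N$ neurons can do under the best choice of kernel width and string tension. Consider $\alpha$-H\"older densities on a circle, $0<\alpha\le1$, with a sufficiently large H\"older constant and with fixed positive bounds of ratio $R>1$. The optimal worst-case $L^1$ error of the level density is $N^{-\alpha\beta+o(1)}$, where $\beta=(4+R^2)/(4+2R^2)$ for $R<2$ and $\beta=2/3$ for $R\ge2$. The lower bound holds for all ordered stationary states and all parameters, even parameters chosen with knowledge of the density. For one explicit choice of parameters, all minimizers of the energy attain it.
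\end{abstract}

\noindent
A topographic map has a limited number of neurons to distribute over its input space. Information theory asks for a neuron density proportional to the stimulus density \cite{linsker}. Kohonen's algorithm \cite{kohonen} misses this goal, since its one-dimensional level density follows the power $2/3$ of the stimulus density \cite{ritter}.

For the Elastic Net \cite{durbin}, Claussen and Schuster \cite{cs} derived a magnification law whose exponent tends to the optimal value $1$ as the string becomes soft. Their simulations, however, showed a conflict between accuracy and stability. They judged that it could not be managed by parameter adjustment when the stimulus density varies widely.

Here we give that conflict a quantitative form. Parameters that remove the bias of the map also make it sensitive to weak ripples in the stimulus density. In one dimension the best compromise has an exact error exponent. This exponent decreases with the dynamic range of the density until the range reaches $2$, and is constant from there on.

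\section{The Elastic Net on a Circle}

The input space is $\mathbb R/\mathbb Z$, with stimulus density $P$. A \emph{state} is a real sequence with $w_{r+N}=w_r+1$, that is, a closed chain of $N$ neurons winding once around the circle. For width $\sigma>0$ and tension $\kappa\ge0$ its energy is
\[
E(w)=-\sigma^2\int_0^1P(v)\ln\sum_{r\in\mathbb Z}e^{-(v-w_r)^2/2\sigma^2}\,dv+\frac\kappa2\sum_{r=1}^N(w_{r+1}-w_r)^2 .
\]
A state is \emph{stationary} if $\nabla E=0$, so that the mean learning step vanishes. It is \emph{ordered} if $w_r\le w_{r+1}$ for all $r$, and a \emph{ground state} if it minimizes $E$. For $\kappa>0$ ground states exist and are ordered. Indeed, sorting does not change the first term. Every gap of the sorted chain is covered by a link of the original chain, and a backward link causes a multiple cover, so sorting an unordered chain lowers the second term.

We measure lengths in units of the mean distance between neurons:
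\[
y_r=Nw_r,\quad g_r=y_{r+1}-y_r,\quad p(x)=P(x/N),\quad s=N\sigma,\quad k=N\kappa,\quad \varepsilon=k/s^2 .
\]
Let $\varphi$ be the centred Gaussian density of variance $s^2$. Its Fourier transform is $e^{-A\xi^2}$, where $A=2\pi^2s^2$. Put
\[
\mu=\sum_r\delta_{y_r},\qquad f=\varphi*\mu,\qquad \Pi_r(x)=\varphi(x-y_r)/f(x).
\]
Brackets $\av\cdot$ denote the mean over one period, in $x$ or in $r$, and $\|\cdot\|$ is the root mean square. Up to a constant, $E/\sigma^2$ equals
\[
\cE(y)=-\av{p\ln f}+\tfrac\varepsilon2\av{g_r^2}.
\]
The stationary state condition reads
\begin{equation}\label{stat}
\int p(x)(x-y_r)\Pi_r(x)\,dx=s^2\big(\varphi'*(p/f)\big)(y_r)=-k(g_r-g_{r-1}).
\end{equation}

For a lattice of density $m$ through the origin we have $f(x)=m\vartheta_m(mx)$, with $\vartheta_m(t)=\sum_{l\in\mathbb Z}e^{-Am^2l^2+2\pi ilt}$. Taking the logarithm of Jacobi's triple product gives
\begin{equation}\label{theta}
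\ln\vartheta_m(t)=-\lambda(m)+\sum_{l\ge1}\frac{(-1)^{l-1}\cos2\pi lt}{l\sinh(lAm^2)},\qquad
\lambda(m)=-\sum_{l\ge1}\ln\big(1-e^{-2lAm^2}\big).
\end{equation}

\section{Level Density and the Magnification Error}

The magnification factor of a strictly ordered state is $M=1/(w_{r+1}-w_r)$ between $w_r$ and $w_{r+1}$. In an optimal map every gap carries probability $1/N$. We therefore define the \emph{magnification error} of an ordered state by
\[
D=\sum_{r=1}^N\Big|\int_{w_r}^{w_{r+1}}P-\frac1N\Big|=\av{|q_r-1|},\qquad q_r=\int_{y_r}^{y_{r+1}}p .
\]
It vanishes when the neurons are placed at the quantiles of $P$.

Fix $0<\alpha\le1$ and $0<a<1<b$, and call $R=b/a$ the \emph{dynamic range}. Let $\mathcal P$ be the class of densities with
\[
a\le P\le b,\qquad |P(v)-P(v')|\le L|v-v'|^\alpha .
\]
For these densities $D\le\int|M/N-P|\le C(D+N^{-\alpha})$, as one sees by averaging $P$ over each gap and treating gaps with $q_r>2$ separately. At the accuracy considered below, $D$ is thus the $L^1$ error of the level density.

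The law of \cite{cs}, obtained for a continuous chain and $\sigma\to0$, is
\[
\frac{d\ln M}{d\ln P}=\Big(1+\frac{\kappa}{\sigma^2PM}\Big)^{-1}.
\]
It places no limit on the accuracy as $\kappa\to0$. Restrictions on the parameters have been studied for the Travelling Salesman Problem \cite{dsy,simmen}, and the minimizers of the energy have been studied for models of the visual cortex \cite{keil}. Later work on magnification points out the difficulty of tuning the Elastic Net and reaches the continuum exponent $1$ with other learning rules \cite{claussen,villmann}. We know of no earlier finite-$N$ bound on the magnification error of the Elastic Net.

Define
\[
\beta=\frac{4+R^2}{4+2R^2}\quad(R<2),\qquad\qquad \beta=\frac23\quad(R\ge2).
\]

\begin{theorem}\label{lower}
Let $L\ge L_0(a,b)$, and let $N_j$ be positive integers with $N_{j+1}\ge2N_j$. There is one density $P\in\mathcal P$ with the following property. For every $\beta'>\beta$ and all sufficiently large $N=N_j$, every ordered stationary state, for every $\sigma>0$ and $\kappa\ge0$, has $D>N^{-\alpha\beta'}$. If $R\ge2$, this holds for all sufficiently large integers $N$.
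\end{theorem}

\begin{theorem}\label{upper}
Let $\nu=2\beta-1$ for $R<2$ and $\nu=1$ for $R\ge2$, and choose
\[
\sigma^2=\frac{\nu\alpha\ln N}{2\pi^2a^2N^2},\qquad \kappa=N^{1-\alpha\beta}\sigma^2 .
\]
Then every ground state has $D\le N^{-\alpha\beta+o(1)}$, uniformly over $P\in\mathcal P$.
\end{theorem}

Every infinite set of positive integers contains a sequence $N_j$ as above. For $L\ge L_0$, the optimal worst-case error is therefore $N^{-\alpha\beta+o(1)}$ along all integers.

As a guide to the proofs, put
\[
\omega=N^{-\alpha},\qquad u=e^{-Aa^2},\qquad \gamma=e^{-Ab^2/4}=u^{R^2/4}.
\]
Here $\omega$ is the permitted variation of $P$ between neighbouring neurons. The number $u$ measures the graininess of $f$ where neurons are sparsest, and $\gamma$ is the damping of the shortest chain mode where they are densest. Three errors compete.
\begin{itemize}
\item Tension and graininess bias the map by $\varepsilon+u^2$.
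\item A ripple of $P$ with nearly the period of the neurons tends to lock them in, and causes an error $\sqrt{\omega u}$.
\item A longer ripple is deconvolved, and is amplified to $\omega/(\gamma+\sqrt\varepsilon)$.
\end{itemize}
The second effect is the commensurate locking of Frank and van der Merwe \cite{frank}. The balance of $\varepsilon$ against $\omega/\sqrt\varepsilon$ is the one behind the exponent $2/3$ at which linear Tikhonov regularization saturates \cite{groetsch,neubauer}. The cutoff $\gamma$ is an instance of regularization by discretization \cite{natterer}. We borrow these ideas, but use no theorem from those works.

Throughout, $\tau>0$ is a small fixed number and $N\to\infty$. An error is \emph{negligible} if it is smaller than every negative power of $N$, and such errors are usually omitted. We write $X\lesssim Y$ if $X\le N^{C\tau}Y$ for large $N$, with $C$ independent of $\tau$, and $X=\Ot(Y)$ if $|X|\lesssim Y$. A quantity is \emph{polynomially small} if it is at most $N^{-c}$, with $c>0$ independent of $\tau$. For small $\tau$ such a factor outweighs the losses $N^{C\tau}$. The sign $\asymp$ means equality up to constant factors.

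\section{Lower Bound for the Magnification Error}

\paragraph{The stimulus density.}
Take a smooth density $P_0$ with values in $[a,b]$ and nonzero first Fourier coefficient. Let it equal $a$ on one arc, increase along the next arc (the \emph{ramp}), and equal $b$ on the third. Let $L_0$ be its Lipschitz constant plus $1$. A \emph{ripple} is the function $h(1-\cos2\pi n(v-v_*))$ on an arc that starts at $v_*$ and consists of whole periods, extended by zero.

On disjoint arcs that stay away from the ramp, and for all large $i$ and $j$, we make two changes.
\begin{enumerate}
\item[(a)] On the high plateau, subtract a ripple with $n=e^{\sqrt i}$ and $h=c_0n^{-\alpha}$, on an arc of length $\asymp i^{-2}$.
\item[(b)] On the low plateau, add a ripple with $h=c_0N_j^{-\alpha}$ and $n=N_j(a+h+N_j^{-\alpha\beta})$, on an arc of length $\asymp j^{-2}$.
\end{enumerate}
Restore total mass $1$ by a smooth correction outside the ramp, where $a<P_0<b$. Each ripple has H\"older constant at most $Cc_0$, and their supports are disjoint. For small $c_0$ the resulting density $P$ lies in $\mathcal P$ and still has nonzero first Fourier coefficient.

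Suppose that Theorem~\ref{lower} fails for this $P$. Then for some $\beta'\in(\beta,1)$ there are, along a subsequence, parameters and ordered stationary states with
\[
D\le\Delta:=\omega^{\beta'} .
\]
We derive a contradiction.

\paragraph{Wide kernels.}
We first exclude $\sigma\ge N^{-c_1}$, where $c_1=\alpha/60$. In this step all functions are taken in the variable $v$, and $\varphi_\sigma$ is the Gaussian of variance $\sigma^2$. With $H=\varphi_\sigma'*(P/f)$, condition \eqref{stat} is
\begin{equation}\label{wide}
\kappa(g_r-g_{r-1})=-\sigma^2H(w_r).
\end{equation}
We claim that $H\not\equiv0$ and $\|H'\|_\infty\le CN^{4c_1}\|H\|_\infty$.

If $\sigma$ exceeds a large constant $\sigma_1$, then $f$ is uniformly close to $1$. The first Fourier coefficient of $P/f$ is then bounded away from zero, and both norms are $\asymp e^{-2\pi^2\sigma^2}$.

For $\sigma\le\sigma_1$ let $H_0=\varphi_\sigma'*(P/(\varphi_\sigma*P))$. This function cannot vanish identically, since that would force $P=\varphi_\sigma*P$. Inside the ramp, $H_0=-\frac12\sigma^2(P''/P)'+o(\sigma^2)$ as $\sigma\to0$, and $P''/P$ is not constant there. By continuity in $\sigma$, $\|H_0\|_\infty\ge c\sigma^2$. The fraction of neurons in any arc differs from its probability by at most $D+2/N$. Hence $\|f-\varphi_\sigma*P\|_\infty\le C\Delta/\sigma$ and $\|H-H_0\|_\infty\le C\Delta/\sigma^2=o(\sigma^2)$. Since $\|H'\|_\infty\le C/\sigma^2$, the claim follows.

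So $H$ has one sign, and $|H|\ge\|H\|_\infty/2$, on an arc of length $cN^{-4c_1}$. At most $N\Delta$ gaps have $g_r>2/a$. The arc therefore contains two gaps with $g_r\le2/a$ that are separated by $cN^{1-4c_1}$ neurons. Summing \eqref{wide} between them shows that $\kappa>0$ and that $K=-N\sigma^2H/\kappa$ satisfies
\[
\|K\|_\infty\le CN^{4c_1},\qquad \|K'\|_\infty\le CN^{8c_1}.
\]
Now \eqref{wide} gives $g_r\le CN^{4c_1}$ and $g_r^2-g_{r-1}^2=K(w_r)(w_{r+1}-w_{r-1})$. Let $g$ be the step function equal to $g_r$ on gap $r$. Summation gives
\[
g(v)^2=\text{const}+2\int^vK+O(N^{12c_1-1}).
\]
On the other hand $|gP-q_r|\le CN^{8c_1}\omega$ on gap $r$, so $\int|g^2-P^{-2}|\le CN^{12c_1}\Delta$.

Consider a ripple (a) with $n\asymp N^{1/4}$. On each of its periods, $g^2$ is within $CN^{8c_1-1/2}$ of an affine function, whereas $P^{-2}$ has mean distance at least $cN^{-\alpha/4}$ from all affine functions. Thus $\int|g^2-P^{-2}|\ge cN^{-\alpha/4}(\ln N)^{-4}$, a contradiction. From now on $\sigma<N^{-c_1}$.

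\paragraph{Comparison with a lattice.}
Return to the variable $x$, and put $S=\max(1,s)$ and $W=N^\tau S$. The \emph{window} of $x$ is $[x-W,x+W]$. Let
\[
\delta(x)=\min\Big\{1,\ W^{-1}\sum|q_r-1|\Big\},
\]
with the sum over the gaps that meet the window. Since $g_r\le(1+|q_r-1|)/a$, we have $\av\delta\le C\Delta$. Call $x$ \emph{good} if $\delta(x)\le N^\tau\Delta$ and $x$ is interior to a gap with $|q_r-1|\le N^\tau\Delta$. The other points have measure at most $CN^{1-\tau}$ per period.

Fix a point $t$ and a number $m\in[a,b]$. Suppose that $d\le N^{-3\tau}$ bounds both $\delta(t)$ and $|p-m|$ on the window of $t$. Let $x_r$ be the lattice of density $m$ that agrees with $y_r$ at one chosen neuron of the window, and let $f_0$ be its Gaussian sum. Summing the $q_r$ shows that $z_r=y_r-x_r$ is at most $CWd$ in modulus in the window. At points of the middle half of the window, neurons outside the window contribute negligibly. Comparing the exponents of the remaining Gaussians gives there
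\begin{equation}\label{local}
|z_r|\lesssim Sd,\qquad s^2|\ln f-\ln f_0|\lesssim S^2d .
\end{equation}

\paragraph{Balance of stress.}
Following the construction of a microscopic stress in \cite{irving}, define for $t\notin\{y_r\}$
\begin{align*}
T(t)&=\sum_r\int p(x)(x-y_r)\Pi_r(x)\,(1_{y_r<t}-1_{x<t})\,dx\ \ge0,\\
U(t)&=T(t)+kg(t)-s^2p(t)\ln f(t).
\end{align*}
Sum \eqref{stat} over $t_1<y_r<t_2$, use $\sum_r(x-y_r)\Pi_r=-s^2(\ln f)'$, and integrate by parts. Wherever $p$ is Lipschitz, this gives the exact identity
\begin{equation}\label{balance}
U(t_2)-U(t_1)=-s^2\int_{t_1}^{t_2}p'\ln f .
\end{equation}

A lattice of density $m$ is stationary for $p\equiv m$, so its stress is a constant $U_0(m)$. To find it, average over $t$. The mean of $T$ is $m(s^2+s^4\av{f_0''/f_0})$. The heat equation and \eqref{theta} give $s^2\av{f_0''/f_0}=-m\lambda'(m)$. Hence
\begin{equation}\label{U0}
U_0(m)=k/m+s^2m\big(1-m\lambda'(m)-\ln m+\lambda(m)\big).
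\end{equation}
In particular $|U_0|\le C(S^2+k)$ for $m\in[a,b]$.

If $t$ is good and $|p-m|\le\omega$ on its window, then
\begin{equation}\label{Ugood}
U(t)=U_0(m)+\Ot\big((S^2+k)\Delta\big).
\end{equation}
To prove this, take the lattice through the neuron nearest to $t$, so that $t$ lies in corresponding gaps of both chains. In view of \eqref{local}, only the change of the $\Pi_r$ in $T$ needs an argument. Along the linear interpolation from $x_r$ to $y_r$,
\[
\sum_r|\dot\Pi_r|\lesssim\frac{S^2d}{s^2}\sum_r\Pi_r(1-\Pi_r).
\]
For $s\ge1$ this is $\lesssim d$. For $s<1$ all gaps in the window exceed $1/(2b)$. The last sum is then at most $Ce^{-c\zeta/s^2}$, where $\zeta$ is the distance from $x$ to the nearest midpoint of a gap, so its integral over a gap is $O(s^2)$. In both cases $T$ changes by $\Ot(S^2d)$, which proves \eqref{Ugood}.

We also need a bound where the chain is irregular. Suppose that \eqref{Ugood} holds at $t_1$ and that $\int_{t_1}^{t_2}|p'|\le C$. Everywhere $f\le1+N/s$ and $-s^2p\ln f\le U$. So \eqref{balance} gives $U'\le C|p'|(\max(U,0)+S^2\ln N)$, and Gronwall's inequality yields
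\begin{equation}\label{crude}
s^2|\ln f|\lesssim S^2+k\qquad\text{on }[t_1,t_2].
\end{equation}

\paragraph{Bias.}
Choose good points $t_1,t_2$ whose windows lie in the flat pieces just before and just after the ramp. Between them $|p'|\le C/N$ and $|p''|\le C/N^2$. Cut $[t_1,t_2]$ into consecutive intervals $[x,x+1/p(x)]$. On each, apply \eqref{local} with $m=p(x)$ at a point where $\delta$ is least. If the condition $d\le N^{-3\tau}$ fails, apply \eqref{crude} instead. The mean of $\ln f_0$ over such an interval is $\ln m-\lambda(m)$, so
\[
s^2\int_{t_1}^{t_2}p'\ln f=s^2\int_a^b(\ln m-\lambda(m))\,dm+\Ot\big((S^2+k)(\Delta+S/N)\big).
\]
Inserting this, \eqref{U0} and \eqref{Ugood} into \eqref{balance}, we obtain
\[
\int_a^b\Big(\frac k{m^2}+s^2m\,(m\lambda')'\Big)dm\lesssim(S^2+k)(\Delta+S/N).
\]
Here $m\lambda'=-2\sum_{l\ge1}B(2lAm^2)$, and $B(x)=x/(e^x-1)$ is decreasing. The second term of the integrand therefore contributes at least
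\[
2as^2\sum_{l\ge1}\big(B(2lAa^2)-B(2lAb^2)\big)\ge cS^2u^2 .
\]
For the last inequality keep the term $l=1$ if $s\ge1$, and the terms with $1\le ls^2\le3$ if $s<1$.

Since $\Delta+S/N$ is polynomially small, we get $k/S^2+u^2\lesssim\Delta+S/N$. Thus $u$ is polynomially small, $s^2\ge c\ln N$, $S=s$, and
\begin{equation}\label{bias}
\varepsilon+u^2\lesssim\Delta+\sigma .
\end{equation}

\paragraph{Lock-in.}
This step is needed only for $R<2$, and it is the only one that uses $N=N_j$. We show that
\begin{equation}\label{lock}
u\lesssim\omega^{2\beta-1}.
\end{equation}
We may assume $u\ge1/N$, so that $A\le C\ln N$. The ripple (b) with index $j$ has length at least $cN/(\ln N)^2$, and on it
\[
p=m-h\cos2\pi\xi(x-x_*),\quad h=c_0\omega,\quad m=a+h,\quad\xi=m+1/\Lambda,\quad\Lambda=\omega^{-\beta}.
\]
Note that $e^{-Am^2}\asymp u$, and that $\Lambda\omega\le\Lambda\Delta$ is polynomially small.

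By Markov's inequality the ripple contains an interval $I$ of length $3\Lambda$ such that
\[
\int_I\delta\lesssim\Lambda\Delta,\qquad\sum_{\text{gaps}\subset I}|q_r-1|\lesssim\Lambda\Delta,
\]
and such that all of $I$ except a set of measure $o(\Lambda)$ is good. The integral of $p-m$ over any subinterval is $O(\omega)$. Hence all neurons in $I$ are within $\Ot(\Lambda\Delta)$ of a single lattice of density $m$. By \eqref{local}, \eqref{crude} and $|(\ln\vartheta_m)'|\le Cu$, there is a phase $t_0$ such that, on the middle third of $I$,
\[
\ln f(x)=\ln m+\ln\vartheta_m(mx-t_0)+\Ot\big(u\Lambda\Delta+\delta(x)+\omega\big).
\]

Multiply by $p'$ and use \eqref{theta}. The harmonic $l=1$ produces a sine wave of period $\Lambda$ and amplitude $\asymp\omega u$. All other harmonics of the product have frequencies bounded away from zero, and together integrate to $O(\omega)$. Choose good points $t_1,t_2$ within $o(\Lambda)$ of two consecutive zeros of the slow wave. Both have the same $m$ in \eqref{Ugood}, so \eqref{balance} gives
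\[
\omega u\Lambda\lesssim\Delta+\omega+\omega\Lambda\,(u\Lambda\Delta+\Delta).
\]
The term containing $u$ on the right can be absorbed. Thus $\omega u\Lambda\lesssim\Delta\le\omega^\beta$, which is \eqref{lock}.

\paragraph{Amplification.}
Define $\xi_1>0$ by $e^{-2A\xi_1^2}=\Delta+\sigma^\alpha$, and let $\xi_*=\min(\xi_1,b/2-\tau)$. Take the ripple (a) with the largest $\xi=n/N\le\xi_*$. Since $N\xi_*\to\infty$ and ratios of consecutive frequencies tend to $1$, we have $\xi/\xi_*\to1$. Since also $A\xi_*^2\le\ln N$, the number $\Gamma=e^{-A\xi^2}$ satisfies
\begin{equation}\label{Gamma}
(\Delta+\sigma^\alpha)^{1/2}\le\Gamma\lesssim\gamma+(\Delta+\sigma^\alpha)^{1/2}.
\end{equation}
In particular $\Gamma$ is polynomially small and $s^2\xi^2\asymp\ln N$. The amplitude of the ripple therefore obeys $\sigma^\alpha\lesssim h\lesssim\sigma^\alpha$. Its mean level $m=b-h$ exceeds $2\xi+\tau$, so $|f_0-m|\le C\Gamma^4$.

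The ripple has length at least $cN/(\ln N)^4$. It thus contains the window of a good point $t$, and \eqref{local} applies with $d=N^\tau\Delta+h\lesssim\Gamma^2$. On the middle half of the window,
\begin{align*}
\frac pf-\frac m{f_0}&=\frac{(p-m)-(f-f_0)}m+\Ot(d\Gamma^2),\\
f-f_0&=-\sum_jz_j\varphi'(x-x_j)+\Ot(d^2).
\end{align*}
The function $\varphi'*(m/f_0)$ vanishes at the lattice points by symmetry. Also $|\varphi''*(p/f)|\lesssim(d+\Gamma^4)/s^2$, which bounds the error of replacing $y_r$ by $x_r$ in the middle term of \eqref{stat}. For $|x_r-t|\le W/4$ we obtain
\begin{equation}\label{lin}
s(\varphi'*p)(x_r)+s\sum_jz_j(\varphi*\varphi)''(x_r-x_j)+ms\varepsilon(g_r-g_{r-1})=\Ot(d\Gamma^2).
\end{equation}

Sum \eqref{lin} against $c_r=W^{-1}\chi((x_r-t)/W)\,e^{-2\pi i\xi x_r}$, where $\chi\ge0$ is a fixed smooth bump supported in $[-\frac14,\frac14]$. We estimate the three terms in turn.

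The first term is a sine wave of amplitude $2\pi s\xi h\Gamma$. The distance from $2\xi$ to $m\mathbb Z$ is at least $cN^\tau/W$, so by Poisson summation its contribution has modulus at least $ch\Gamma$.

For the second term, write $c_r$, up to a negligible error, as a superposition of plane waves with frequencies $\xi'$ within $N^{\tau/2}/W$ of $\xi$. On such a wave the lattice convolution acts by the factor
\[
-4\pi^2m\sum_{l\in\mathbb Z}(\xi'+lm)^2e^{-2A(\xi'+lm)^2}=\Ot(\Gamma^2/s^2),
\]
because $\xi'<m/2$. Since $|z_j|\lesssim sd$, the contribution is $\Ot(d\Gamma^2)$.

In the third term we sum by parts. We have $|c_{r+1}-c_r|\lesssim1/(sW)$ and $\sum|g_r-1/m|\lesssim Wd$ over the window. The contribution is $\Ot(\varepsilon d)$, which is $\Ot(d\Gamma^2)$ by \eqref{bias}.

Altogether $h\Gamma\lesssim(\Delta+h)\Gamma^2$, and so
\[
\omega\le\sigma^\alpha\lesssim h\lesssim\Gamma\Delta .
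\]
In particular $\sigma\le\sigma^\alpha\lesssim\Delta$. Now \eqref{bias} and \eqref{Gamma} give
\begin{equation}\label{final}
u^2\lesssim\Delta,\qquad\omega\lesssim\Delta\big(\gamma+\sqrt\Delta\big).
\end{equation}

\paragraph{The two regimes.}
If $R\ge2$, then $\gamma\le u$, and \eqref{final} yields $\omega\lesssim\Delta^{3/2}$. If $R<2$, then \eqref{lock} gives
\[
\gamma\lesssim\omega^{(2\beta-1)R^2/4}=\omega^{1-\beta},
\]
and $\sqrt\Delta\le\omega^{1-\beta}$ because $\beta>2/3$. In both cases $\omega^\beta\lesssim\Delta=\omega^{\beta'}$, which is false for small $\tau$. This proves Theorem~\ref{lower}.\qed

\section{Attainment of the Bound by Ground States}

For the parameters of Theorem~\ref{upper} we have $s^2\asymp\ln N$, $\varepsilon=\omega^\beta$ and $u=\omega^\nu$. Consequently
\begin{equation}\label{tuning}
u^2/\varepsilon\text{ is polynomially small},\qquad u\omega\le\varepsilon^2,\qquad\omega/\gamma=\varepsilon\ \text{ if }R<2 .
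\end{equation}
Let $y$ be a ground state. We first compare it with a smoothed copy of itself, and then compare that copy with a nearly optimal map. All estimates are uniform over $\mathcal P$.

Put $\ell=N^\tau$. Let $\psi$ and $\psi_1$ be the centred Gaussian densities of variances $\ell^2$ and $\ell^2-s^2$, and let $\rho=\psi*\mu=\psi_1*f$.

\paragraph{Absence of holes and large clusters.}
Inserting an extra neuron at $x$ lowers $N\cE$ by at least
\[
I(x)=\int_{|t|\le N/2}p(x+t)\ln\Big(1+\frac{\varphi(t)}{f(x+t)}\Big)dt,
\]
and this remains true after another neuron has been removed.

Let $n=\lfloor\sqrt s\rfloor$, and call neuron $r$ \emph{crowded} if $y_{r+n}-y_{r-n}\le s$. All but $o(N)$ neurons per period are crowded, by Markov's inequality. For a crowded neuron and any $x$, each of the $n$ neighbours on the side facing $x$ has at least $e^{-1/2}$ times its weight. Hence $\sum_j\Pi_{r+jN}\le2/n$, and removing the neuron costs at most $(1+o(1))\int p\,\Pi_r+\varepsilon s^2$. Minimality gives
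\[
I(x)\le(1+o(1))\int p\,\Pi_r+o(1)\qquad\text{for all $x$ and all crowded $r$}.
\]
Since $\sum_{r=1}^N\int p\,\Pi_r=N$, we get $\sup I\le1+o(1)$. Jensen's inequality and $\av f=1$ give $\av I\ge a-o(1)$, so every crowded neuron has $\int p\,\Pi_r\ge a/2$.

No gap is longer than $s\ln N$, since otherwise $I$ would tend to infinity at its midpoint. Thus $\Pi_r(x)$ is negligible for $|x-y_r|\ge s\ln N$, and $|(\ln f)'|\le C\sqrt{\ln N}$. Together with $I\le2$, this gives $f\ge N^{-o(1)}$.

In an interval of length $s$ all but $2n$ neurons are crowded, and their values $\int p\,\Pi_r$ sum to at most $Cs\ln N$. Such an interval therefore holds at most $Cs\ln N$ neurons, and $f\le C\ln N$. We conclude that
\begin{equation}\label{apriori}
\rho\ge a-\tau,\qquad|\rho^{(j)}|\le C_j\ell^{-j}\ln N\quad(j\ge0).
\end{equation}
The second bound follows from $\rho=\psi_1*f$. For the first, Jensen's inequality gives
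\[
1+o(1)\ge(\psi_1*I)(x)\ge a\int_{|t|\le s\ln N}\ln\Big(1+\frac{\varphi(t)}{\rho(x+t)}\Big)dt,
\]
where $\rho(x+t)=\rho(x)+o(1)$ and $\max\varphi\to0$.

\paragraph{Smooth states.}
For the moment let $\rho$ be any $N$-periodic function of mean $1$ that satisfies \eqref{apriori}, and let $\Theta$ be a primitive. Define the state $\ty_r=\Theta^{-1}(r)$, with associated $\tilde\mu$, $\tilde f$ and $\tilde g_r$. Put
\[
\tilde Q=\lfloor\Theta\rfloor+\tfrac12,\qquad\bar f=\varphi*\rho,\qquad d_r=\sup_{|x-\ty_r|\le2\ell^2}|\rho'(x)| .
\]
With $m=\rho(\ty_r)$ we have
\begin{align}
\ty_j&=\ty_r+(j-r)/m+\Ot(d_r)&&\text{for }|\ty_j-\ty_r|\le2\ell^2,\label{pos}\\
\tilde f(x)&=\bar f(x)\,\vartheta_m\big(m(x-\ty_r)\big)+\Ot(ud_r)&&\text{for }|x-\ty_r|\le\ell^2.\label{grain}
\end{align}
The first relation is Taylor's formula.

For the second, split $\varphi=\varphi_1+\varphi_2$ by a smooth frequency cutoff. Let $\varphi_1$ have spectrum in $|\xi|\le a-2\tau$, and $\varphi_2$ in $|\xi|\ge a-3\tau$. Then $|\varphi_2|+|\varphi_2'|\lesssim u(1+|x|)^{-j}$ for each fixed $j$, with a loss $N^{C\tau}$ that does not depend on $j$. All moments of $\varphi_2$ vanish, so $\varphi_2*\rho$ is negligible by \eqref{apriori}.

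Poisson summation gives $\tilde\mu-\rho=\sum_{l\ne0}\rho e^{2\pi il\Theta}$. Localize each term smoothly on the scale $\ell$. For $|\xi|\le a-2\tau$, the phase $l\Theta-\xi x$ has derivative of modulus at least $\tau|l|$, and each integration by parts gains a factor $(\ln N)^C/(|l|\ell)$. Hence $\varphi_1*(\tilde\mu-\rho)$ is negligible. In the same way, $\tilde\mu-\rho$ and $\tilde Q-\Theta$ become negligible on convolution with $\psi$, $\psi_1$ or their derivatives.

Thus $\tilde f-\bar f=\varphi_2*\tilde\mu$ up to a negligible error. By \eqref{pos} this equals $m(\vartheta_m-1)+\Ot(ud_r)$. Since $\bar f=m+\Ot(d_r)$ and $\vartheta_m-1=\Ot(u)$, \eqref{grain} follows.

\paragraph{Comparison with the smoothed ground state.}
Return to $\rho=\psi*\mu$. Let $Q=r+\frac12$ on $(y_r,y_{r+1})$, and choose $\Theta=\psi*Q$. By the bound on clusters, $z_r=y_r-\ty_r$ satisfies $|z_r|\le C\ell\ln N$. Put
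\[
\eta=f-\tilde f,\qquad F=\bar f+\eta,\qquad V=\av{\psi*F^2-(\psi*F)^2},\qquad Z=\av{z_r^2}.
\]
Then $F=f+\Ot(u)$, so $1\lesssim F\lesssim1$. Up to negligible errors, $\psi*F=\bar f$ and $\psi_1*F=\rho$. In Fourier series, $V=\sum(1-\hat\psi^2)|\hat F|^2$. Comparing multipliers shows that each of
\[
\|\eta\|^2,\qquad\|\rho'\|^2+\|\rho''\|^2,\qquad\int\psi(t)\,\|F(\cdot+t)-F\|^2dt
\]
is at most $CV$. The Sobolev inequality on intervals then gives $\av{d_r^2}\lesssim V$.

Let $H=p/\tilde f-p/\bar f$. The function $t-\ln(1+t)$ has derivative $t/(1+t)$, so its values at $\eta/\tilde f$ and at $\eta/\bar f$ differ by $\Ot(u\eta^2)$. Therefore
\begin{equation}\label{diff}
\cE(y)-\cE(\ty)=\av{p(\ln\bar f-\ln F)}-\av{H\eta}+\tfrac\varepsilon2\av{g_r^2-\tilde g_r^2}+\Ot(uV).
\end{equation}

Split the first term as
\[
\av{p(\ln(\psi*F)-\psi*\ln F)}+\av{p(\psi*\ln F-\ln F)}.
\]
The first part is at least $N^{-C\tau}V$, by strong concavity of the logarithm on the range of $F$. The second part equals
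\[
-\tfrac12\int\psi(t)\,\av{(p(\cdot+t)-p)(\ln F(\cdot+t)-\ln F)}\,dt=\Ot(\omega\sqrt V).
\]

Next, $\av{H\eta}=\av{(\varphi*H)(y_r)-(\varphi*H)(\ty_r)}$. By \eqref{grain}, within distance $\ell^2$ of $\ty_r$ we have $H=H_r+\Ot(u(\omega+d_r))$, where
\[
H_r(x)=\frac{p(\ty_r)}m\Big(\frac1{\vartheta_m(m(x-\ty_r))}-1\Big).
\]
This function is even about $\ty_r$, has period $1/m$, and is $\Ot(u)$. Convolution with $\varphi$ damps its nonconstant harmonics by a further factor $\Ot(u)$. So $(\varphi*H_r)'(\ty_r)=0$ and $(\varphi*H_r)''=\Ot(u^2)$, whence
\[
|\av{H\eta}|\lesssim u^2Z+u(\omega+\sqrt V)\sqrt Z .
\]

For the elastic term, summation by parts and \eqref{pos} give
\[
\av{g_r^2-\tilde g_r^2}=\av{(z_{r+1}-z_r)^2}-2\av{z_r(\tilde g_r-\tilde g_{r-1})}=\av{(z_{r+1}-z_r)^2}+\Ot(\sqrt{VZ}).
\]
The differences of $z$ control $z$ itself. Indeed, $\psi*(\tilde Q-Q)=\psi*\Theta-\Theta$ up to a negligible error, and at $\ty_r$ this reads
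\[
\sum_j\psi_{rj}z_j=\Ot(d_r).
\]
Here $\psi_{rj}>0$ is the mean of $\psi(\ty_r-\cdot)$ between $\ty_j$ and $y_j$. We have $\psi_{rr}\gtrsim1$, and the terms with $|j-r|>\ell^2$ are negligible. Hence $|z_r|\lesssim d_r+\sum_{|j-r|\le\ell^2}|z_{j+1}-z_j|$, and $Z\lesssim V+\av{(z_{r+1}-z_r)^2}$.

Insert these estimates into \eqref{diff}. Since $u$, $\varepsilon$ and $u^2/\varepsilon$ are polynomially small, Young's inequality leaves
\[
\cE(y)-\cE(\ty)\ge N^{-C\tau}(V+\varepsilon Z)-N^{C\tau}\omega^2 .
\]
The left side is nonpositive, because $y$ is a ground state. Thus
\begin{equation}\label{fine}
V\lesssim\omega^2,\qquad Z\lesssim\omega^2/\varepsilon,\qquad\cE(\ty)\le\cE(y)+\Ot(\omega^2).
\end{equation}

\paragraph{Comparison with a nearly optimal map.}
Integrate \eqref{grain} over each gap, using \eqref{theta}, \eqref{pos} and $|\lambda'|\lesssim u^2$. For any smooth state with $\av{d_r^2}\lesssim\omega^2$ this gives
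\[
\cE(\ty)=\Big\langle-p\ln\bar f+p\lambda(\rho)+\frac\varepsilon{2\rho}\Big\rangle+\Ot\big((u+\varepsilon)\omega\big),\qquad\|\bar f-\rho\|\lesssim\omega .
\]
This applies to our $\ty$, and also to a smooth state $y^*$ built from $\psi*p=p+\Ot(\omega)$. By \eqref{fine} and minimality, $\cE(\ty)\le\cE(y^*)+\Ot(\omega^2)$.

As $\bar f$ and $p$ have the same mean, $\av{p\ln(p/\bar f)}$ lies between $N^{-C\tau}\|\bar f-p\|^2$ and $C\|\bar f-p\|^2$. Hence
\[
\|\rho-p\|^2\lesssim\omega^2+(u+\varepsilon)\omega+(u^2+\varepsilon)\|\rho-p\| .
\]
By \eqref{tuning}, $\|\rho-p\|\lesssim\varepsilon$. Since $\rho$ has integral $1$ over each gap of $\ty$,
\[
q_r-1=\int_{\ty_r}^{\ty_{r+1}}(p-\rho)+p(\ty_r)(z_{r+1}-z_r)+\Ot(\omega).
\]
It follows that
\begin{equation}\label{Dbound}
D\lesssim\varepsilon+\av{|z_{r+1}-z_r|}.
\end{equation}

\paragraph{The short waves.}
For $R\ge2$, \eqref{fine} bounds the last term of \eqref{Dbound} by $\Ot(\omega/\sqrt\varepsilon)=\Ot(\varepsilon)$.

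For $R<2$ we use the fact that a chain of density $m$ has no modes beyond the frequency $m/2$. The indices with $m=\rho(\ty_r)>b+\tau$ form a fraction $\lesssim\|\rho-p\|^2\lesssim\varepsilon^2$, and may be ignored because $|z_r|\lesssim1$. For the other indices, fix a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in $[-\tau,\tau]$, and put
\[
\Phi(x)=-\int_{x-1/m}^x\chi(t)\,\frac{\sin\pi mt}{\pi mt}\,dt .
\]
Then $\Phi'(j/m)$ equals $1$ for $j=1$, equals $-1$ for $j=0$, and vanishes at all other integers $j$. The spectrum of $\Phi$ lies in $|\xi|\le b/2+2\tau$. Dividing its Fourier transform by $e^{-A\xi^2}$, we get $\Phi=\varphi*K$ with $|K(x)|\lesssim\gamma^{-1}(1+|x|)^{-2}$, uniformly in $m$. By Taylor's formula and \eqref{pos},
\begin{align*}
\int K(x-\ty_r)\,\eta(x)\,dx&=\sum_j\big(\Phi(y_j-\ty_r)-\Phi(\ty_j-\ty_r)\big)\\
&=z_{r+1}-z_r+\Ot\Big(\sum_{|\ty_j-\ty_r|\le\ell^2}(z_j^2+d_r|z_j|)\Big).
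\end{align*}
Averaging over $r$ and using \eqref{fine} and \eqref{tuning}, we find
\[
\av{|z_{r+1}-z_r|}\lesssim\|\eta\|/\gamma+Z+V+\varepsilon^2\lesssim\omega/\gamma+\omega^2/\varepsilon+\varepsilon^2\lesssim\varepsilon .
\]
In both regimes $D\le N^{C\tau}\omega^\beta$. Since $\tau$ can be arbitrarily small, Theorem~\ref{upper} is proved.\qed

\medskip
For a dynamic range below $2$, the discreteness of the chain controls the short waves, and the error is set by the balance between lock-in at low density and amplification at high density. From range $2$ on, the string tension controls them, and its bias fixes the exponent $2\alpha/3$. Even as $R\to1$ the exponent rises only to $5\alpha/6$. These results concern equilibria in one dimension. Whether serial learning reaches states of this accuracy is not addressed here.

\end{document}
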